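# A SHARP LOAD THRESHOLD FOR STOCHASTIC APPROXIMATION WITHOUT RESETTING IN TWO PARALLEL QUEUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation (SA) with a perturbation analysis estimator that is not reset at the updates is known to minimize the stationary cost of a queue, provided that the iterates are confined to stable parameter values. We ask how much larger than the stability region the constraint set can be. The model has two queues with a common renewal arrival stream and equal mean job sizes. The parameter shifts work between them, and the cost is convex with a unique minimizer. The constraint interval is centered on the stability interval and is $R$ times as long. The step sizes are proportional to $n^{-\gamma}$, $0<\gamma\le 1$, and the data have moments of order $2/\gamma$. There is a threshold $R_c=1+2^{4/3}$, which depends neither on the distributions nor on the step sizes. If $1<R<R_c$, the algorithm converges to the optimum with probability one from every initial state. If $R>R_c$, it can lock onto an explicit oscillation in which the parameter sweeps the whole interval forever and the total delay tends to infinity. Locking has probability close to one if the run starts at an endpoint with small steps. It has positive probability from every initial state if the two job sizes are independent and one is unbounded. When all divisions of the work are allowed, the threshold corresponds to the load $0.7787\ldots$ per server.

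**Key words.** stochastic approximation, infinitesimal perturbation analysis, load sharing, stability region, fluid limits, monotone maps, limit cycles

**AMS subject classifications.** 62L20, 60K25, 90B22, 93E35

## 1. Introduction

This paper deals with the on-line minimization of a stationary cost when some admissible parameter values overload the system. Kushner and Vázquez-Abad [12] showed that an infinitesimal perturbation analysis (IPA) estimator can be carried over from one SA update to the next without resetting its "accumulator." The limit ordinary differential equation (ODE) is then the gradient flow of the stationary cost. In their queueing example [12, §7], the iterates are projected onto an interval on which the queue is uniformly stable. To choose such an interval one must know the load, and in on-line work the load is often unknown. How much too large can the interval be?

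It might seem that any interval will do. The accumulator of an overloaded queue grows, and it pushes the parameter in the right direction with increasing force. But the push does not stop when the parameter becomes stable. It lasts until the backlog is cleared. If the work taken from one queue is given to another, as in the routing problems of [12, Appendix 4], the overshoot can overload the second queue, whose accumulator then pushes back. We determine when this exchange dies out.

In our model, jobs arrive in a renewal stream of rate one, and each job brings work to two servers. The service times are $(\rho+\theta)\zeta^1$ and $(\rho-\theta)\zeta^2$, where $E\zeta^i=1$ and $\rho<1$. Both queues are stable for $|\theta|<1-\rho$. The parameter is updated after each job and projected onto $[-h,h]$, where $1-\rho<h\le\rho$. Set
$$R=\frac{h}{1-\rho},\qquad R_c=1+2^{4/3}=3.5198\ldots. \tag{1.1}$$
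Suppose that the cost is convex with a unique minimizer, that the step sizes $\epsilon_n$ are proportional to $n^{-\gamma}$ with $0<\gamma\le1$, and that the data have moments of order $2/\gamma$. For $R<R_c$ we prove convergence with probability one (w.p.1) from every initial state. For $R>R_c$ there is an attracting oscillation, whose period and total delay are both of order $\epsilon_n^{-1/2}$. A run started at an endpoint with small steps is caught by it with probability close to one. If $\zeta^1$ is unbounded and independent of $\zeta^2$, then even a run started at the optimum is caught with positive probability. When all divisions of the work are allowed ($h=\rho$), the two regimes are separated by the load
$$\rho_c=\frac{1+2^{4/3}}{2+2^{4/3}}=0.7787\ldots. \tag{1.2}$$
The boundary case $R=R_c$ is not settled here.

The classical convergence theorems for single-run optimization of a queue [3, 8, 12, 13] assume stability on the whole constraint set. So does the regret analysis of Chen, Liu, and Hong [2], who report that their method still works in experiments when the assumption is relaxed. Ravner and Snitkovsky [16, Appendix C] propose a heuristic for an unknown stability region. Comte et al. [5] allow unstable parameters in a policy gradient method, and prove convergence with high probability from a neighborhood of the optimum. Another approach is to hand control to a known stabilizing rule when the queues are long [18]. Our convergence theorem is global and uses no such safeguard, and the converse shows that its range cannot be enlarged beyond $R_c$. A load threshold of a different kind occurs in an example of Borkar et al. [1]. There the queue is not affected by the parameter, and it is the second moment of the iterate that diverges.

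The use of fluid limits goes back to Rybko and Stolyar [17] and Dai [6]. Oscillations that waste the capacity of an underloaded network are familiar from Kumar and Seidman [11]. The closest phenomenon known to us is the coexistence of a rest point and a periodic orbit in the overload control of Perry and Whitt [15]. Those oscillations come from a fixed control rule. Ours comes from the memory of a consistent gradient estimator, and it survives although $\epsilon_n\to0$. The ODE method does not detect it, since a period takes about $\epsilon_n^{-1/2}$ steps and a unit of ODE time takes $\epsilon_n^{-1}$.

Section 2 collects the probabilistic facts that are needed. Section 3 defines the algorithm and obtains its limit on the fast time scale. In §4 the limit is reduced to an order preserving map of the plane, whose fixed points give the constant $R_c$. Convergence is proved in §5 and oscillation in §6. The appendix gives the oscillation result for constant step sizes.

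## 2. Some background

Freedman's inequality [7, Thm. 1.6] will be used in the following form. Let a martingale $M_k$ start at zero, have increments bounded by $\beta$ in absolute value, and have conditional variances whose sum is at most $v$. Then
$$P\{\max_k|M_k|\ge y\}\le 2\,(ev/\beta y)^{y/\beta}. \tag{2.1}$$

Let $\{Z_n\}$ be identically distributed and adapted to a filtration $\{\mathcal F_n\}$, with $Z_n$ independent of $\mathcal F_{n-1}$. Suppose that $EZ_n=0$ and $E|Z_n|^p<\infty$ for some $p>1$. Let $c_n$ be $\mathcal F_{n-1}$-measurable with $|c_n|\le1$, and let $l_n$ be a positive multiple of $n^{1/p}$. For $c_n\equiv1$, the next result is Chow's law for delayed sums [4].

**LEMMA 2.1.** *For each $\eta>0$ there are numbers $\delta_m\to0$, not depending on $\{c_n\}$, such that*
$$P\Big\{\max_{k\le l_n+1}\Big|\sum_{j=n+1}^{n+k}c_jZ_j\Big|>\eta l_n\ \text{ for some } n\ge m\ \Big|\ \mathcal F_m\Big\}\le\delta_m .$$
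*In particular, the maximum is $o(l_n)$ w.p.1.*

*Proof.* Fix $\kappa>0$. Since $\sum_jP\{|Z_j|>\kappa l_j\}<\infty$, we can replace $Z_j$ by $Z_jI_{\{|Z_j|\le\kappa l_j\}}$. The means of the truncated variables tend to zero, so centering them changes the sums by $o(l_n)$. For large $n$, apply (2.1) with $\beta=3\kappa l_n$, $y=\eta l_n/2$, and $v=O(l_n^{3-\min(p,2)})$. The resulting bound is $O(l_n^{-(\min(p,2)-1)\eta/6\kappa})$, which is summable if $\kappa$ is small. □

We also use two facts on stopped sums [9, Thms. III.3.1 and I.5.2]. Let $p\ge1$. If a random walk has positive drift and steps with a finite $p$th moment, then its first passage time above zero has a finite $p$th moment. If a stopping time and the steps of a random walk have finite $p$th moments, then so does the stopped walk. Finally, the Skorokhod reflection map on a compact interval is continuous in the uniform norm [10].

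## 3. The SA algorithm and its fast time scale

### 3.1. The model

Let $A_n$ be the time between arrivals $n-1$ and $n$, and let $(\zeta_n^1,\zeta_n^2)$ be the sizes of job $n$. The sequences $\{A_n\}$ and $\{(\zeta^1_n,\zeta^2_n)\}$ are nonnegative, i.i.d., and independent of each other. The two sizes of a job may be dependent. Assume that, for some $\bar\epsilon>0$ and $0<\gamma\le1$,
$$\epsilon_n=\bar\epsilon\, n^{-\gamma},\qquad EA_n=E\zeta^i_n=1,\qquad EA_n^{2/\gamma}+E(\zeta_n^i)^{2/\gamma}<\infty, \tag{3.1}$$
$$0<s\equiv1-\rho<h\le\rho. \tag{3.2}$$
Set $\sigma_1=1$ and $\sigma_2=-1$. Let $X^i_n$ denote the sojourn time of job $n$ at server $i$, and $\psi^i_n$ the accumulator of that server. From an arbitrary nonrandom state at an index $n_0\ge1$, define
$$\begin{aligned}
X^i_{n+1}&=(X_n^i-A_{n+1})^++(\rho+\sigma_i\theta_n)\zeta^i_{n+1},\\
\psi^i_{n+1}&=\psi^i_n\,I_{\{X^i_n>A_{n+1}\}}+\zeta^i_{n+1},\\
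\theta_{n+1}&=\Pi_{[-h,h]}\big[\theta_n-\epsilon_n\big(\psi^1_{n+1}-\psi^2_{n+1}+K'(\theta_n)\big)\big].
\end{aligned} \tag{3.3}$$
Here $\Pi$ is the projection and $K$ is an operating cost, which may be zero. Thus $\sigma_i\psi_n^i$ is the sum of the derivatives of the service times over the current busy period. This is the procedure of [12, (7.7)–(7.8)], with one customer per update, applied to the sum of two sojourn times.

For $|\theta|<s$, let $\bar X^i_n(\theta)$ denote the stationary sojourn times under the fixed parameter $\theta$. The cost is $C(\theta)=E\bar X^1_n(\theta)+E\bar X^2_n(\theta)+K(\theta)$. Assume that
$$K\text{ is convex and } C^1 \text{ on }[-h,h],\qquad C\text{ has a unique minimizer }\theta^*\text{ in }(-s,s). \tag{3.4}$$
For Poisson arrivals, the second condition follows from the first by the Pollaczek–Khinchine formula.

### 3.2. Fluid limits

Define $B=R-1>0$, the time unit $\ell_n=(s/\epsilon_n)^{1/2}$, and the scaled state
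$$z_n=\Big(\frac{\theta_n}{s},\ \frac{X^1_n}{s\ell_n},\ \frac{X^2_n}{s\ell_n},\ \frac{\psi^1_n}{\ell_n},\ \frac{\psi^2_n}{\ell_n}\Big).$$
States lie in $[-R,R]\times[0,\infty)^4$, on which we use the maximum norm. Note that $\ell_n=o(n)$, so $\ell_j/\ell_n\to1$ when $|j-n|=O(\ell_n)$.

Let $\xi_j$ stand for any of the five sequences $A_j-1$, $\zeta_j^i-1$, and $\theta_{j-1}(\zeta^i_j-1)$. Set
$$\Delta_n=\frac1{\ell_n}\max_\xi\max_{k\le\ell_n+1}\Big|\sum_{j=n+1}^{n+k}\xi_j\Big|.$$
Lemma 2.1 applies with $p=2/\gamma$, and so $\Delta_n\to0$ w.p.1. By dividing a sum into blocks, it follows that w.p.1, for each $\eta>0$, there is a finite $C_\eta$ with
$$\Big|\sum_{j=m+1}^n\xi_j\Big|\le\eta\,(n-m+\ell_n)+C_\eta,\qquad n_0\le m\le n. \tag{3.5}$$

Given an origin $m$ and a scale $L$, put $n(t)=m+\lfloor tL\rfloor$ and define the interpolations
$$u(t)=\theta_{n(t)}/s,\qquad w_i(t)=X^i_{n(t)}/sL,\qquad a_i(t)=\psi^i_{n(t)}/L. \tag{3.6}$$
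Write $v_i=\sigma_iu-1$ and $g_i(t)=t-a_i(t)$. In the limit, $v_i$ is the net input rate of queue $i$, and $a_i$ and $g_i$ are the age and the starting time of its busy period.

Let $I$ be $[0,\infty)$ or $(-\infty,\infty)$. A state-valued function $(u,w_1,w_2,a_1,a_2)$ on $I$ is called a *fluid path* if the following hold for all $r\le t$ in $I$.

- **(F1)** $u$ is locally Lipschitz, and $\dot u=a_2-a_1$ a.e., except that $\dot u=0$ when $u=\pm R$ and $a_2-a_1$ points outward.
- **(F2)** $w_i$ is Lipschitz, and $w_i(t)\ge w_i(r)+\int_r^tv_i$, with equality if $r\ge g_i(t)$.
- **(F3)** $g_i$ is nondecreasing, and $g_i(r)=g_i(t)$ if $r>g_i(t)$.
- **(F4)** If $g_i(r)<g_i(t)$, then $g_i(t)\ge r$ and $w_i(g_i(t))=0$.

These conditions do not say whether the age is reset when $w_i$ only touches zero. The proofs cover both possibilities.

**LEMMA 3.1.** *Consider a sequence of realizations of (3.3), with origins $m_k$ and scales $L_k\to\infty$. On each compact subset of $I$, suppose that the interpolations (3.6) are bounded and that $\sum_{n(r)<j\le n(t)}\xi_j=o(L_k)$ uniformly. Then, along a subsequence, the $w_i$ converge locally uniformly, the $a_i$ converge at every point, and $u$ converges weak-star. The limit satisfies (F2)–(F4). If also $\epsilon_{n(t)}L_k^2/s\to1$ locally uniformly, then $u$ converges locally uniformly and the limit is a fluid path.*

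*Remark.* For $I=[0,\infty)$, boundedness follows from boundedness at $t=0$ and the condition on the $\xi_j$.

*Proof.* By diagonalization, it is enough to work on a compact interval $[t_0,t_1]$. Since $|X^i_j-X^i_{j-1}|\le A_j+2\zeta^i_j$, the $w_i$ have uniform Lipschitz limits along a subsequence. Summing (3.3) gives
$$w_i(t)=w_i(r)+\int_r^tv_i+\frac1{sL_k}\sum_{n(r)<j\le n(t)}(A_j-X^i_{j-1})^++o(1). \tag{3.7}$$
This yields the inequality in (F2).

Say that job $j$ starts a busy period at server $i$ if $X^i_{j-1}\le A_j$. Let $G$ be the last such job in $(n(t_0),n(t)]$, and put $\hat g_i(t)=(G-m_k)/L_k$. If there is none, put $\hat g_i(t)=t_0-a_i(t_0)$. Then $\hat g_i$ is nondecreasing, and $a_i(t)=t-\hat g_i(t)+o(1)$ uniformly. Helly's theorem gives convergence at every point along a subsequence.

If $g_i(t)<r\le t$ in the limit, then for large $k$ no busy period starts in $(n(r),n(t)]$. This gives (F3). By (3.7) it also gives the equality in (F2), which extends to $r=g_i(t)$ by continuity. If $g_i(r)<g_i(t)$, then $G>n(r)$ for large $k$, and $X^i_G\le2\zeta^i_G=o(L_k)$. This gives (F4).

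Finally, $u$ is the reflection in $[-R,R]$ of its initial value plus the sum of its unprojected increments. Under the last hypothesis, that sum converges uniformly to $\int_{t_0}^t(a_2-a_1)$. Continuity of the reflection map gives (F1). □

Three consequences of (F2)–(F4) will be used repeatedly. Let $r<t$.

- **(P1)** If $w_i>0$ on $[r,t]$, then $g_i$ is constant and $\dot w_i=v_i$ there.
- **(P2)** If $w_i(r)=0$ and $v_i<0$ on $(r,t)$, then $w_i(t)=a_i(t)=0$.
- **(P3)** If $w_i(r)=a_i(r+)=0$ and $v_i>0$ on $(r,t)$, then $w_i(t)=\int_r^tv_i$ and $a_i(t)=t-r$.

Property (P1) follows from (F4) and (F2). For (P3), note that $w_i>0$ on $(r,t]$ by (F2), and apply (P1). For (P2), suppose that $g_i(t)<t$. By the hypothesis or by (F4), $w_i$ vanishes at $\max(r,g_i(t))$. The equality in (F2) then gives $w_i(t)<0$, which is impossible. Hence $g_i(t)=t$, and $w_i(t)=0$ by (F4).

## 4. The fluid paths

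The overshoot is easily computed for a single busy period. Start with empty queues and $u(0)=1+d\le R$, where $0<d\le1$. Then $u=1+d-t^2/2$ and $w_1=dt-t^3/6$, so queue 1 empties when $u=1-2d$. For larger $d$, the parameter passes $-1$ first, and queue 2 starts to fill while queue 1 is still busy. We now follow the path from one such event to the next.

### 4.1. The return map

A *busy interval* of queue $i$ is a maximal nonempty open interval $(\alpha,\beta)$ on which $g_i\equiv\alpha$. Call $\alpha$ a *switch to queue 1* if
$$u(\alpha)=1,\qquad w_1(\alpha)=a_1(\alpha+)=0,\qquad w\equiv w_2(\alpha)>0,\qquad a\equiv a_2(\alpha)>0.$$
A switch to queue 2 is defined symmetrically, with $u(\alpha)=-1$. The *label* of the switch is $\lambda=(a,\tau)$, where $\tau>0$ solves
$$w=2\tau+\phi(a,\tau),\qquad \phi(a,\tau)\equiv\int_0^\tau\min(at,B)\,dt. \tag{4.1}$$
For any $a>0$ and $\tau\ge0$, define $w$ by (4.1), and set
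$$b=\min(a\tau,B),\qquad a'=(\tau^2+2b+4)^{1/2},\qquad w'=w+H(a',\tau)-2a', \tag{4.2}$$
where $H(a',\tau)=(a'-\tau)^2(2a'+\tau)/6$. Note that $\phi(a,\tau)=b\tau-b^2/2a$. If $w'>0$, let $\tau'$ solve $w'=2\tau'+\phi(a',\tau')$. Otherwise set $\tau'=0$. Then $F(a,\tau)=(a',\tau')$ is a continuous map.

**LEMMA 4.1.** *Let $\alpha$ be a switch with label $\lambda$, and consider the busy interval that begins at $\alpha$. If $w'\le0$, no busy interval of the other queue begins inside it. If $w'>0$, exactly one does. It begins at $\alpha+a'$, which is a switch with label $F(\lambda)$.*

*Proof.* Take a switch to queue 1 at $\alpha=0$. While $w_2>0$, we have $a_2=a+t$ and $a_1\le t$. Hence $u>1$, and (P3) gives $a_1=t$. Thus
$$u=1+\min(at,B),\qquad w_1=\phi(a,t),\qquad w_2=w-2t-\phi(a,t),\qquad 0\le t\le\tau. \tag{4.3}$$
After time $\tau$, (P2) gives $w_2=a_2=0$ until $u$ reaches $-1$, and (P1) gives $a_1=t$ while $w_1>0$. Up to the first of these two events,
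$$u(t)=1+b-\frac{t^2-\tau^2}2=-1+\frac{a'^2-t^2}{2},\qquad w_1(t)=\phi(a,\tau)+\int_\tau^t(u-1). \tag{4.4}$$
The expression for $w_1$ is concave, is positive at $\tau$, and equals $w'$ at $t=a'$.

If $w'\le0$, then $w_1$ vanishes at a time in $(\tau,a']$ at which $v_1<0$. By (P2), the busy interval ends there, and no new busy interval of queue 2 has begun. If $w'>0$, then $a'$ is a switch to queue 2 with label $(a',\tau')$. By (4.3), (4.4), and (P2) with the queues interchanged, the new busy interval outlasts that of queue 1. □

Labels are ordered componentwise.

**LEMMA 4.2.** *The map $F$ is order preserving.*

*Proof.* Clearly $a'$ is nondecreasing in $a$ and $\tau$. Since $\tau'$ is continuous and vanishes when $w'\le0$, it is enough to check its partial derivatives where $w'>0$ and $a\tau\ne B$. We have
$$dw=(2+b)\,d\tau+\frac{b^2}{2a^2}\,da,\qquad dH=a'(a'-\tau)\,da'-(2+b)\,d\tau .$$
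The explicit $d\tau$ terms cancel in $dw'$. Put $b'=\min(a'\tau',B)$, and use the first formula again for the primed variables. This gives
$$(2+b')\,d\tau'=\frac{b^2}{2a^2}\,da+\Big[a'(a'-\tau)-2-\frac{b'^2}{2a'^2}\Big]da'. \tag{4.5}$$
In (4.3) and (4.4) we have $u-1\le b$, so $w'\le ba'$. Also $w'\ge\phi(a',\tau')\ge b'^2/2a'$. Therefore
$$\frac{b'^2}{2a'^2}\le b=\frac{a'^2-\tau^2}2-2\le a'(a'-\tau)-2 .$$
Thus the bracket in (4.5) is nonnegative. □

### 4.2. Fixed points

For $0<x<1$, define
$$a(x)=\Big[\frac{12}{(1-x)^2(2+x)}\Big]^{1/2},\qquad \lambda(x)=(a(x),\,xa(x)),\qquad b(x)=\frac{6(1+x)}{(1-x)(2+x)}-2. \tag{4.6}$$
These functions are strictly increasing, and $b(x)\to\infty$ as $x\to1$. Put $x_c=2^{1/3}-1$. The identity $(1+c)^2(2-c)=3c$ for $c=2^{1/3}$ shows that
$$b(x_c)=2^{4/3}=R_c-1.$$
Write $\lambda_c=\lambda(x_c)=(a_c,\tau_c)$. Numerically, $a_c^2=9.694\ldots$ and $\tau_c=0.8092\ldots$. Let
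$$V=\{(a,\tau):a>a_c,\ \tau>\tau_c\}.$$
For $R>R_c$, let $x^\circ$ solve $b(x^\circ)=B$, and write $\lambda^\circ=\lambda(x^\circ)=(a^\circ,\tau^\circ)\in V$.

**LEMMA 4.3.** *Every orbit of $F$ is bounded. If $R<R_c$, then $F$ has no fixed point with $\tau>0$. If $R>R_c$, the fixed points with $\tau>0$ are $\lambda_c$ and $\lambda^\circ$. In that case $F(V)\subset V$, and $F^j\to\lambda^\circ$ uniformly on compact subsets of $V$.*

*Proof.* Let $\lambda^+=((\tau^2+2B+4)^{1/2},\tau)$ with $\tau$ large. Then $b=B$ and $a'=a$. Also $H(a,\tau)<2a$, because $a-\tau\to0$ as $\tau\to\infty$. Thus $F(\lambda^+)\le\lambda^+$. Every label lies below such a point, so the orbits are bounded by Lemma 4.2.

A point with $\tau>0$ is fixed if and only if $a^2=\tau^2+2b+4$ and $H(a,\tau)=2a$. With $x=\tau/a$, these equations say that $a=a(x)$ and $b=b(x)$. They imply that
$$a\tau-b=\frac{a^2}{6}\big[(1+x)^3-2\big]. \tag{4.7}$$
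It remains to impose $b=\min(a\tau,B)$. By (4.7), this holds exactly when either $x=x_c$ and $b(x_c)\le B$, or $x>x_c$ and $b(x)=B$. This identifies the fixed points.

Now let $R>R_c$. For $x$ slightly larger than $x_c$, define $\lambda^-=(a,xa)$ by $a^2=4/(1-2x-x^2)$. These points lie in $V$ and tend to $\lambda_c$ as $x\downarrow x_c$. They satisfy $a\tau<B$, $a'=a$, and
$$w'-w=\frac{a^3}6\big[(1+x)^3-2\big]>0.$$
Hence $F(\lambda^-)\ge\lambda^-$. Any compact subset of $V$ lies between some $\lambda^-$ and some $\lambda^+$. The iterates of these two points converge monotonically to fixed points in $V$, and so to $\lambda^\circ$. Lemma 4.2 completes the proof. □

### 4.3. Paths on the whole line

**THEOREM 4.4.** *Consider a fluid path on $(-\infty,\infty)$ with bounded ages. Either $a_1\equiv a_2\equiv0$, or*
$$\inf u<-1,\qquad \sup u>1,\qquad \sup|u|\ge R_c .$$

*Proof. Part 1. Every busy interval begins at a switch.* If the ages do not vanish identically, there is a busy interval $(\alpha,\beta)$, say of queue 1. On the whole line, (F4) gives $w_i(g_i(t))=0$ for all $t$. In particular $w_1(\alpha)=0$. By (F2), $\int_r^\alpha v_1\le0$ for $r<\alpha$, and $\int_\alpha^tv_1=w_1(t)\ge0$ for $\alpha<t<\beta$. Hence $u(\alpha)=1$.

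Suppose that $g_2\ge\alpha$ throughout $(\alpha,\beta)$. Then $a_2\le a_1$, so $u$ is nonincreasing there. Since $w_1\ge0$, this forces $u\equiv1$. Now (F2) gives $w_2(t)=-2a_2(t)$, so $a_2=0$. But then $\dot u=-a_1<0$, a contradiction.

Thus $\alpha$ lies inside a busy interval of queue 2, and $a_2(\alpha)>0$. Since $w_2$ has derivative $-2$ at $\alpha$ and remains nonnegative, $w_2(\alpha)>0$. So $\alpha$ is a switch.

*Part 2. Existence of a fixed point.* Apply Part 1 to the busy interval of queue 2 just found, and continue backward. This gives switches $\alpha_0>\alpha_{-1}>\cdots$ to the two queues alternately. By (4.3), $\inf u<-1$ and $\sup u>1$. By Lemma 4.1, the labels satisfy $\lambda_j=F(\lambda_{j-1})$. They are bounded, since after a switch the older busy interval reaches the age $a+\tau$.

Let $\bar\lambda$ be their componentwise supremum. Then $F(\bar\lambda)\ge F(\lambda_{j-1})=\lambda_j$ for every $j\le0$, so $F(\bar\lambda)\ge\bar\lambda$. The iterates of $\bar\lambda$ increase and are bounded. They converge to a fixed point with $\tau>0$, and Lemma 4.3 gives $R\ge R_c$.

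The path remains a fluid path when $R$ is replaced by $\sup|u|$, which exceeds one. The same argument therefore gives $\sup|u|\ge R_c$. □

## 5. Convergence below the threshold

**THEOREM 5.1.** *Assume (3.1)–(3.4). For every $n_0$ and every initial state, w.p.1 either $\theta_n\to\theta^*$ or*
$$\liminf_n\theta_n<-s,\qquad\limsup_n\theta_n>s,\qquad\limsup_n|\theta_n|\ge R_c\,s. \tag{5.1}$$
*In particular, if $R<R_c$, then $\theta_n\to\theta^*$ w.p.1.*

*Remark.* The fluid analysis only shows that the backlogs are $o(\ell_n)$. It does not keep $\theta_n$ away from $\pm s$, near which the tightness conditions of [12] are not available. Parts 3 and 4 avoid this difficulty by a pathwise comparison with fixed parameter queues.

*Proof.* We work on the event of probability one on which (3.5) holds.

*Part 1. The scaled state is bounded.* Let $G_n^i$ be the last job in $(n_0,n]$ that starts a busy period at server $i$, or $n_0$ if there is none. Put $D_n=\max_i(n-G^i_n)$. By (3.5) and the bound $X^i_n\le2\psi^i_n+X^i_{n_0}$, it is enough to show that $D_n=O(\ell_n)$.

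If not, there are $n_k\to\infty$ such that $D_{n_k}/\ell_{n_k}=\max_{n\le n_k}D_n/\ell_n\to\infty$. Put $L_k=D_{n_k}$. Then $D_n\le L_k$ for $n\le n_k$, and $\epsilon_{n_k}L_k^2\to\infty$. Let $T=1+2/s$ and $m_k=\max(n_0,n_k-\lfloor TL_k\rfloor)$. Take a subsequence along which $(n_k-m_k)/L_k\to t_*\in[1,T]$, and apply the first assertion of Lemma 3.1 on $[0,\infty)$. In the limit, one of the ages is positive on $(t_*-1,t_*)$. Write $W=w_1+w_2$. We may suppose that either $m_k=n_0$ for all $k$ or $m_k>n_0$ for all $k$. Accordingly,
$$\text{either } W(0)=0,\qquad\text{or } t_*=T\text{ and }W(0)\le4/s. \tag{5.2}$$

Let $t\in(0,t_*)$ be a continuity point of both $g_i$, and suppose that $a_1(t)>0=a_2(t)$. By the monotonicity of the $\hat g_i$, the interpolations satisfy $a_1-a_2\ge\delta>0$ on a fixed neighborhood of $t$ for large $k$. Since $\epsilon_{n_k}L_k^2\to\infty$, the parameter reaches $-h$ within $o(L_k)$ steps and stays there through the rest of this neighborhood. In the limit $v_2=B>0$ near $t$, so $w_2>0$ near $t$. Then (P1) gives $a_2(t)>0$, a contradiction. The same argument applies with the queues interchanged.

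Thus, at almost every $t\in(0,t_*)$, the two ages are both zero or both positive. In the second case, (F2) gives $\dot W=v_1+v_2=-2$. Hence $\dot W=-2$ a.e. on $(t_*-1,t_*)$ and, by (P1), a.e. on the part of $(0,t_*)$ where $W>0$. Going backward from $t_*$, we get $W(0)\ge2t_*$. This contradicts (5.2).

*Part 2. The two alternatives.* By Part 1 and Lemma 3.1, any sequence of origins $n_k\to\infty$, with scales $\ell_{n_k}$, has a subsequence that converges to a fluid path on the whole line with bounded ages. If the ages of some such limit do not vanish, Theorem 4.4 gives (5.1). Otherwise, using also (3.5),
$$\psi_n^i=o(\ell_n),\qquad D_n=o(\ell_n). \tag{5.3}$$
It remains to show that $\theta_n\to\theta^*$ w.p.1 on the event (5.3).

*Part 3. The fixed parameter queues.* Fix a rational $\theta'\in(\theta^*,s)$. Extend the data to all integers, and let $(\bar X^i_n,\bar\psi^i_n)$ be the stationary processes that they generate under $\theta'$. Put
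$$\bar Y_n=\bar\psi^1_n-\bar\psi^2_n+K'(\theta'),\qquad \mu=E\bar Y_n.$$

Consider either queue. Let $N_k$ be the number of jobs in its $k$th complete busy period, and $S_k$ the sum of $\bar\psi^i_n$ over that period. The pairs $(N_k,S_k)$ are i.i.d. By the facts on stopped sums in §2, both $N_k$ and the sum of the job sizes in the period have moments of order $2/\gamma$. Their product bounds $S_k$, so $ES_k^{1/\gamma}<\infty$. In particular, $E\bar\psi^i_n=ES_k/EN_k$ is finite.

By Loynes's formula [14],
$$\bar X^i_n(\theta)=\max_{G\le n}\Big[(\rho+\sigma_i\theta)\sum_{j=G}^n\zeta^i_j-\sum_{j=G+1}^nA_j\Big],$$
and the maximum is attained at the first job of the current busy period. Thus $\sigma_i\bar\psi^i_n$ is a subgradient of $\bar X^i_n(\cdot)$ at $\theta'$. Taking expectations gives $C(\theta^*)\ge C(\theta')+\mu(\theta^*-\theta')$. By (3.4), $\mu>0$.

Apply Lemma 2.1 with $p=1/\gamma$ to the centered variables $S_k-N_kE\bar\psi^i_n$. If $\gamma=1$, use the strong law instead. The index of the busy period containing job $n$ is asymptotic to $n/EN_k$, and $S_k+N_k=o(k^\gamma)$ w.p.1 by the Borel–Cantelli lemma. It follows that w.p.1
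$$\max_{k\le\lceil n^\gamma\rceil}\Big|\sum_{j=n+1}^{n+k}(\bar Y_j-\mu)\Big|=o(n^\gamma).$$
By summation by parts, the corresponding sums with weights $\epsilon_{j-1}$ tend to zero. The weights in a complete block of length $\lceil n^\gamma\rceil$ add up to at least $\bar\epsilon/2$. Joining blocks, we obtain
$$\sum_{j=m}^{n-1}\epsilon_j\bar Y_{j+1}\ge\frac\mu2\sum_{j=m}^{n-1}\epsilon_j-o(1), \tag{5.4}$$
where $o(1)\to0$ as $m\to\infty$, uniformly in $n>m$.

*Part 4. Comparison.* Suppose that $\theta_j\ge\theta'$ for $m\le j\le n$. Let $m_1$ be the first job after $m$ that starts a busy period in the *stationary* queue 1. Let $m_2$ be the first that does so in the *actual* queue 2. The first two recursions in (3.3) are monotone in $X^i_n$, in $\psi^i_n$, and in the service time. By induction,
$$\psi^1_j\ge\bar\psi^1_j\quad(m_1\le j\le n),\qquad \psi^2_j\le\bar\psi^2_j\quad(m_2\le j\le n).$$
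Also $K'(\theta_j)\ge K'(\theta')$. The jobs before $m_1$ and $m_2$ contribute an error of at most
$$\epsilon_m\sum_{m<j<m_1}\bar\psi^1_j+\epsilon_m\sum_{m<j<m_2}\psi^2_j.$$
The first term tends to zero because $S_k=o(k^\gamma)$. By (5.3), the second is $\epsilon_m\,o(\ell_m^2)=o(1)$. On this stretch the projection can only lower the parameter. Therefore (5.4) gives
$$\theta_n\le\theta_m-\frac\mu2\sum_{j=m}^{n-1}\epsilon_j+o(1). \tag{5.5}$$

Since $\sum\epsilon_j=\infty$, the iterates fall below $\theta'$ infinitely often. Their increments tend to zero by (5.3), so each late excursion above $\theta'$ begins at $\theta'+o(1)$. By (5.5), $\limsup\theta_n\le\theta'$. Let $\theta'\downarrow\theta^*$. Interchanging the queues gives $\liminf\theta_n\ge\theta^*$. □

## 6. Oscillation above the threshold

Let $R>R_c$. Formulas (4.3) and (4.4), with the label $\lambda^\circ$ at every switch, define a fluid path of period $2a^\circ$. Denote its components $(u,w_1,w_2)$ by $\Gamma(\cdot)$. On this path $u$ reaches both $R$ and $-R$, and the minimum of $w_1+w_2$ is $\phi(a^\circ,\tau^\circ)>0$. For the interpolations (3.6) with origin $n$ and scale $\ell_n$, set
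$$d_n(T)=\inf_r\ \sup_{0\le t\le T}\big|(u,w_1,w_2)(t)-\Gamma(t+r)\big|.$$
We say that the algorithm *locks* if $d_n(T)\to0$ for every $T$. In that case,
$$\limsup_n\theta_n=h,\qquad\liminf_n\theta_n=-h,\qquad \liminf_n\ \epsilon_n^{1/2}(X^1_n+X^2_n)=s^{3/2}\phi(a^\circ,\tau^\circ). \tag{6.1}$$

**THEOREM 6.1.** *Assume (3.1)–(3.4) and $R>R_c$.*

*(a) Let $\theta_{n_0}=\pm h$, with any fixed initial workloads and accumulators. Then the probability that the algorithm locks tends to one as $n_0\to\infty$.*

*(b) Suppose that $\zeta^1_n$ is unbounded and independent of $\zeta_n^2$. Then the algorithm locks with positive probability for every $n_0$ and every initial state.*

*Remark.* Take Poisson arrivals, independent exponential sizes, $K=0$, and $h=\rho>1/2$. Then, whatever the initial state, convergence w.p.1 holds for $\rho<\rho_c$ and fails for $\rho>\rho_c$. At $\rho=0.9$, (4.6) gives $x^\circ\approx0.628$. A period then takes about $3.64\,\epsilon_n^{-1/2}$ jobs, and the smallest total delay in a period is about $0.74\,\epsilon_n^{-1/2}$.

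*Remark.* Some condition like the independence in (b) is needed. If $\zeta^1_n=\zeta_n^2$, $K=0$, and the initial state is symmetric, then $\theta_n\equiv0$.

*Proof.* Call a compact set of states *trapping* if every fluid path on $[0,\infty)$ that starts in it has a switch with label in $V$.

*Part 1. A trapping neighborhood.* Let $z^\circ$ be the state of the periodic path when $u$ increases through zero. There $w_1=a_1=0$ and $w_2,a_2>0$. Let $U$ be the set of states within distance $\delta$ of $z^\circ$.

For small $\delta$, a path from $U$ has $v_1\le-1/2$ and $w_2>0$ on $[0,3\delta]$. By (P1) and (P2), its state at time $3\delta$ has the form $(\tilde u,0,\tilde w,0,\tilde a)$, and this state is within $O(\delta)$ of $z^\circ$. With time measured from then, $u=\tilde u+\tilde at+t^2/2$ until $u=1$, where a switch occurs. Its label is a continuous function of $(\tilde u,\tilde w,\tilde a)$ and equals $\lambda^\circ$ at $z^\circ$. Fix $\delta$ so small that these labels lie in a compact subset of $V$. Then $U$ is trapping.

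By Lemmas 4.1 and 4.3, a switch with label in $V$ is followed by infinitely many switches, whose labels tend to $\lambda^\circ$. The formulas (4.3) and (4.4) are continuous in the label. Hence any path with such a switch visits the interior of $U$ (relative to the state space) at arbitrarily large times. Moreover, for each $T$, its restriction to $[t,t+T]$ approaches the set of shifts of $\Gamma$ as $t\to\infty$. This convergence is uniform over paths from $U$.

*Part 2. Returns of the actual process.* Let $Z$ be a trapping set that contains $U$. We claim that there are $\eta>0$ and finite $T_0$ and $\bar m$ with the following property. For any realization, if
$$m\ge\bar m,\qquad \operatorname{dist}(z_m,Z)\le\eta,\qquad \Delta_j\le\eta\ \text{ for } m\le j\le m+T_0\ell_m, \tag{6.2}$$
then $z_{m'}\in U$ for some $m'\in[m+\ell_m,\,m+T_0\ell_m]$.

Otherwise, take counterexamples with $\eta=1/k$ and $T_0=\bar m=k$. By Lemma 3.1, a subsequence converges at every time to a fluid path from $Z$. That path is in the interior of $U$ at some time $t>1$. Then so are the scaled states of the counterexamples for large $k$, which is a contradiction.

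*Part 3. Locking.* Suppose that $m\ge\bar m$, $\operatorname{dist}(z_m,Z)\le\eta$, $\sup_{j\ge m}\Delta_j\le\eta$, and $\Delta_j\to0$. Repeated use of Part 2 gives infinitely many returns to $U$, with scaled gaps of at most $T_0$.

Fix $T$ and a large $T'$. For each large $n$, there is a return index $m(n)$ with
$$T'\le (n-m(n))/\ell_{m(n)}\le T'+T_0+1.$$
Every limit of the interpolations with origins $m(n)$ is a fluid path from $U$. By the uniformity in Part 1, $\limsup_nd_n(T)$ is bounded by a number that tends to zero as $T'\to\infty$. Thus the algorithm locks.

Let $\mathcal F_m$ be generated by the data up to job $m$. By Lemma 2.1, there are $\delta_m\to0$ such that
$$P\{\text{lock}\mid\mathcal F_m\}\ge1-\delta_m\quad\text{on }\{\operatorname{dist}(z_m,Z)\le\eta\}. \tag{6.3}$$
Since $U$ can be added to any trapping set, (6.3) holds for every trapping $Z$, with $\eta$ and $\delta_m$ depending on $Z$.

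*Part 4. Starting at an endpoint.* By symmetry and (6.3), assertion (a) follows if the single state $(R,0,0,0,0)$ is trapping. From this state, $u=R-t^2/2$ and $w_1=Bt-t^3/6$. The parameter reaches $-1$ at time $a=(2B+4)^{1/2}$, when $w_1=a^3/3-2a$. Since $B>2^{4/3}$, we have $a>3.005$, and therefore
$$a^3/3-2a>1.8+0.405a\ge2(0.9)+\phi(a,0.9).$$
So there is a switch whose label is at least $(3,\,0.9)$. By Lemmas 4.1 and 4.2, it is enough to show that $F(3,\,0.9)\in V$.

At that point, $b=\min(2.7,B)\in[2.5,2.7]$ and $a'^2=4.81+2b\ge9.81>a_c^2$. Since $\phi(a',0.81)\le0.33a'$, we will have $\tau'>0.81>\tau_c$ if
$$J(b)\equiv w'-1.62-0.33a'=0.18+0.9b-b^2/6+H(a',0.9)-2.33a'$$
is positive. On $[2.5,2.7]$,
$$J'(b)=0.9-b/3+\big[a'(a'-0.9)-2.33\big]/a'>0.$$
At $b=2.5$ we have $3.132<a'<3.133$ and $H(a',0.9)>5.948$, so $J(2.5)>0.03$. This proves (a).

*Part 5. One large job.* By Part 1 of the proof of Theorem 5.1, there is $M\ge R$ such that $\sup_n|z_n|\le M$ with positive probability. Put $\kappa=[\rho-(s+h)/2]/s>0$. We first show that, for large $c$, the set
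$$Z=\{z:\ |z|\le M+2c/s,\quad a_1\ge c,\quad w_1\ge\kappa c,\quad a_2\le M\}$$
is trapping.

On a path from $Z$, the first zero $t_1$ of $w_1$ is at least $\kappa c/(B+2)$. Before $t_1$ we have $a_1-a_2\ge c-M\ge2R$, so $u=-R$ from time 1 on. Hence $t_1$ is finite, $w_2(t_1)\ge B(t_1-1)$, and $a_2(t_1)\ge t_1-1$. After $t_1$, (P2) gives $a_1=0$ until $u$ reaches 1. For large $c$ this takes less than one unit of time, during which $w_2$ falls by at most 2. There is then a switch with
$$a\ge t_1-1,\qquad \tau\ge\frac{B(t_1-1)-2}{B+2}.$$
Its label is in $V$ if $c$ is large. Fix such a $c$.

Choose points $y_k\to\infty$ in the support of $\zeta^1_n$, and indices $n_k$ with $y_k/\ell_{n_k}\to c$. Let $\nu_k$ be the first $n\ge n_k$ at which $\theta_n\ge-(s+h)/2$. Before $\nu_k$, the scaled net input rate of queue 2 is at least $B/2$. By (3.5) and the choice of $M$, the event
$$\{\nu_k\le n_k+(1+2M/B)\ell_{n_k},\quad |z_{\nu_k}|\le M\}$$
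therefore has positive probability for large $k$.

Given this event, there is positive probability that job $\nu_k+1$ has $|\zeta^1-y_k|<1$, $\zeta^2\le2$, and $A\le2$. Then the distance from $z_{\nu_k+1}$ to $Z$ is $o(1)$, uniformly as $k\to\infty$. For large $k$, (6.3) gives (b). □

## Appendix. Constant step sizes

The main results of [12] concern a constant step size $\epsilon$ and the interpolation $\theta^\epsilon(t)=\theta_{\lfloor t/\epsilon\rfloor}$. The oscillation persists on that time scale.

**THEOREM A.1.** *Assume (3.2)–(3.4) and $R>R_c$, with $\epsilon_n\equiv\epsilon$ and $n_0=0$. Let the data have mean one and finite second moments. Let $\theta_0=\pm h$, with fixed initial workloads and accumulators. Then, for $0<t_1<t_2<\infty$ and each $T$,*
$$\max_{t_1/\epsilon\le n\le t_2/\epsilon}d_n(T)\to0\quad\text{in probability as }\epsilon\to0.$$

*Proof.* Now $\ell=(s/\epsilon)^{1/2}$ is constant, and the horizon is $O(\ell^2)$. Repeat the proof of Lemma 2.1 with $p=2$. The truncation fails with probability $O(\ell^2P\{|Z_1|>\kappa\ell\})\to0$. The bounds from (2.1) add up to $O(\ell^{2-\eta/6\kappa})$, which tends to zero for small $\kappa$. Hence $\max_{n\le2t_2/\epsilon}\Delta_n\to0$ in probability.

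Take any sequence of realizations along which $\epsilon\to0$ and this maximum tends to zero. Part 2 of the proof of Theorem 6.1 holds with "$m\ge\bar m$" replaced by "$\epsilon$ is small." The limit of the initial states is trapping by Part 4. So the process returns to $U$ at least every $T_0\ell$ steps, up to the index $t_2/\epsilon$. Since $(t_1/\epsilon)/\ell\to\infty$, the argument of Part 3 gives $d_n(T)\to0$ for any choice of $n\in[t_1/\epsilon,t_2/\epsilon]$. □

Thus, for these initial conditions, the tightness condition [12, (3.4)] fails, and no subsequence of $\theta^\epsilon(\cdot)$ converges weakly to a solution of the gradient ODE.
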